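\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[boxruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ot}{\widetilde O}
\newcommand{\one}{\mathbf 1}
\newcommand{\PM}{\mathrm{PM}}

\title{Sublinear ratios for online min-max matching,\\ path and covering problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an online min-max problem, a learner repeatedly chooses a feasible set and then pays the largest weight in that set. For perfect matchings, paths and spanning trees in dense graphs with $n$ vertices, the known efficient learners have vanishing $\alpha$-regret only for $\alpha$ linear in $n$. We give randomized polynomial time learners with polynomially smaller ratios, for bounded weights and an oblivious adversary.

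In the first part, we reduce any online min-max problem on $m$ elements to an offline problem in which the elements are sold in bundles. This gives ratio $\Ot(m^{1/3})$ for spanning tree, set cover, dominating set and undirected feedback vertex set. In the second part, we prove a sampling theorem for the perfect matching polytope of a general graph. It yields an $\Ot(\sqrt n)$-approximation for minimum label perfect matching, and online ratio $\Ot(n^{1/6}m^{1/3})$ for min-max perfect matching and min-max path. On simple graphs this ratio is $\Ot(n^{5/6})$. For the offline multi-instance problems on simple undirected graphs, we obtain $\Ot(n^{3/4})$ for perfect matching and $\Ot(n^{3/5})$ for path. The previous ratios were $O(n)$ and $O(n^{2/3})$, whose exponents are optimal for general submodular costs given by a value oracle. We do not prove that our exponents are optimal.
\end{abstract}

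\section{Introduction}

Online learning of combinatorial structures is well understood when the loss is linear. An exact offline algorithm gives vanishing regret~\cite{KV}, and an $\alpha$-approximation algorithm gives vanishing $\alpha$-regret~\cite{KKL}. Much less is known when the loss of a solution is the weight of its heaviest element.

Bampis, Christou, Escoffier and Thang~\cite{BCET} showed that such \emph{min-max} problems can be hard to learn even when a single instance is easy to solve. For vertex cover they obtained ratio $2$ by gradient descent, together with a matching conditional lower bound. For perfect matching and path they proved that the offline \emph{multi-instance} problem, which asks for the best solution in hindsight, is $APX$-hard. They left open which ratios can be achieved for problems other than vertex cover. They also pointed out that the known ways of using approximation algorithms as oracles depend on linearity.

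For perfect matching, the standard approaches stop at a ratio linear in the number $n$ of vertices. Replacing the maximum by the sum loses the size $n/2$ of a solution. The convex relaxation used by gradient descent has a gap of the same order. Indeed, if every edge of $K_{n/2,n/2}$ independently gets weight $1$ with probability $2/n$ and weight $0$ otherwise, then each perfect matching has expected loss at least $1-1/e$, while the uniform fractional matching has loss at most $2/n$. Finally, a sum of maxima is submodular, but polynomially many value queries cannot approximate submodular perfect matching within $n^{1-\epsilon}$~\cite{GKTW}. This leads to the following questions.
\begin{itemize}
\item $(Q1)$: Which offline approximation oracle is useful for learning a min-max problem?
\item $(Q2)$: Can perfect matchings, paths and spanning trees be learned with ratio $n^{1-\Omega(1)}$?
\item $(Q3)$: Are the multi-instance matching and path problems easier than their submodular generalizations?
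\end{itemize}

\subsection{The online learning framework}

A min-max problem has a ground set $U$ of $m\ge2$ elements and a family $\mathcal X\subseteq 2^U$ of feasible solutions, one of which is assumed to be known. In round $t$ the learner chooses $x^t\in\mathcal X$. It then observes $w^t\in[0,1]^U$ and pays $f(x^t,w^t)$, where $f(x,w)=\max_{e\in x}w_e$ and $f(\emptyset,w)=0$. The adversary is oblivious: the weights are fixed in advance. The $\alpha$-regret is
$$R^\alpha_T=\mathbb E\sum_{t=1}^T f(x^t,w^t)-\alpha\min_{x\in\mathcal X}\sum_{t=1}^T f(x,w^t).$$
As in~\cite{BCET}, a \emph{polynomial time vanishing $\alpha$-regret algorithm} computes $x^t$ in time polynomial in $t$ and the instance size, and has $R_T^\alpha\le T^c$ times a polynomial in the instance size, for a constant $c<1$. We call $\alpha$ its \emph{ratio}. In the multi-instance problem we are given nonnegative vectors $w^1,\dots,w^K$ and minimize $\sum_j f(x,w^j)$ over $\mathcal X$.

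For matchings, paths and trees, $U$ is the edge set of a graph with $n\ge 2$ vertices. Parallel edges are allowed unless the graph is called simple. The notation $\Ot$ hides factors polylogarithmic in $n$ and $m$, and $\log$ is in base $2$.

\subsection{Our contribution}

In Section~\ref{sec:red} we address $(Q1)$. Our oracle receives priced bundles of elements and priced single elements, and must buy enough of them to obtain a feasible solution. If it loses a factor $\gamma$ on bundles and $\gamma'\le\gamma$ on single elements, then the online problem has ratio $O((\gamma\gamma' m)^{1/3}\log m)$ (Theorem~\ref{th:red}). For covering problems the greedy algorithm is such an oracle.

In Section~\ref{sec:pm} we construct an oracle for perfect matchings in general graphs, and hence for paths. The main step is Theorem~\ref{th:sample}. It shows that after sampling whole bundles at $\beta$ times their fractional rate, a fractional perfect matching can be rerouted so that only $\Ot(n/\beta)$ of its mass remains on the other bundles. The same theorem gives our offline results. The table lists the resulting ratios for simple undirected graphs, which answer $(Q2)$ and $(Q3)$. The middle column contains the best earlier ratios that we know of.

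\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Problem & Earlier & This paper\\ \hline
Online min-max spanning tree & $O(n)$~\cite{KV,JB} & $\Ot(n^{2/3})$, Corollary~\ref{cor:cover}\\
Online min-max perfect matching, path & $O(n)$~\cite{KV,JB} & $\Ot(n^{5/6})$, Theorem~\ref{th:pm}\\
Minimum label perfect matching & $O(n)$ & $\Ot(n^{1/2})$, Theorem~\ref{th:pm}\\
Multi-instance min-max perfect matching & $O(n)$~\cite{GKTW} & $\Ot(n^{3/4})$, Theorem~\ref{th:off}\\
Multi-instance min-max path & $O(n^{2/3})$~\cite{GKTW} & $\Ot(n^{3/5})$, Theorem~\ref{th:off}\\ \hline
\end{tabular}
\end{center}

\subsection{Further related works}

Dud\'ik et al.~\cite{Dudik} learn nonlinear objectives with an oracle of small additive error, or with special kinds of approximation oracles. Jegelka and Bilmes~\cite{JB} give $\alpha$-regret algorithms for submodular losses on combinatorial structures. Offline, the sketches of Goemans et al.~\cite{GHIM} give ratio $\Ot(\sqrt m)$ for monotone submodular costs whenever linear costs can be minimized. Goel et al.~\cite{GKTW} determined the value-oracle exponents in terms of $n$: they are $1$ for spanning tree and perfect matching, and $2/3$ for path.

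With weights in $\{0,1\}$, multi-instance min-max set cover is Red-Blue Set Cover~\cite{CDKM}. Chlamt\'a\v c, Makarychev and Vakilian~\cite{CMV} approximate it within $\Ot(m^{1/3})$ and prove hardness $m^{1/4-\epsilon}$ under a dense-versus-random conjecture. They discard the red elements of high degree and then guess one red element of the optimum. Section~\ref{sec:offers} is an online version of this idea. The exponent $1/3$ also appears in the work of Awasthi, Blum and Sheffet on learning disjunctions~\cite{ABS}. Our learner combines Littlestone's Winnow updates~\cite{Lit} with the decompose-or-separate use of an approximation oracle from~\cite{CV,KKL,Garber}, implemented by Blackwell's argument~\cite{Bla}.

In a minimum label problem each edge has one label, and the goal is to use few labels. Hassin, Monnot and Segev~\cite{HMS} obtained ratio $O(\sqrt n)$ for undirected paths. The matching version was studied by Monnot~\cite{Monnot}. Sampling edges and examining the laminar dual solution of the sample is a known technique for matchings~\cite{YM,Assadi}. Those arguments take a union bound over dual solutions. We sample too few independent objects for this, and use matrix concentration instead, in the spirit of the spectral bounds for random Cayley graphs~\cite{AR}.

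\section{Online learning with an oracle for bundles}\label{sec:red}

\subsection{General reduction}

An \emph{offer} $o$ is a subset of $U$, marked either as a \emph{bundle} or as a \emph{single}. A single has at most one element. Different offers may contain the same elements. A collection of offers is \emph{sufficient} if its union contains a feasible solution. Given prices $c_o\ge0$, we write $c(S)=\sum_{o\in S}c_o$.

\begin{definition}
Let $1\le\gamma'\le\gamma$ be integers, polynomially bounded in the instance size. Put $\gamma_o=\gamma$ for bundles and $\gamma_o=\gamma'$ for singles. A \emph{$(\gamma,\gamma')$-oracle} receives a sufficient list of priced offers. In expected polynomial time it returns a subcollection $S$, and a feasible solution in its union, such that
$$c(S)\le\sum_{o\in C}\gamma_oc_o\qquad\text{for every sufficient subcollection }C.$$
\end{definition}

\begin{theorem}\label{th:red}
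A min-max problem with a $(\gamma,\gamma')$-oracle has a polynomial time vanishing $\alpha$-regret algorithm with $\alpha=O((\gamma\gamma'm)^{1/3}\log m)$. Its $\alpha$-regret is at most $\mathrm{poly}(m,\gamma)\log^2(2T)$.
\end{theorem}

We first make two simplifications. After choosing $x^t$, the learner draws $\xi$ uniformly from $[0,1]$ and forms the \emph{scenario} $y^t=\{e:w^t_e>\xi\}$. Every set $x$ meets $y^t$ with probability $f(x,w^t)$. So it suffices to treat a fixed sequence of scenarios, with loss $1$ when $x^t\cap y^t\ne\emptyset$ and $0$ otherwise. Next, we restart on blocks of lengths $1,2,4,\dots$ So it suffices to obtain $\alpha$-regret $\mathrm{poly}(m,\gamma)\log(2T)$ for a known horizon $T$, in time polynomial in $T$ and the instance size.

\subsection{Building the offers from the scenarios}\label{sec:offers}

A linear estimate of the loss is poor only when a scenario contains many elements of the best solution. Such a scenario helps to locate these elements, so we turn it into a bundle. We then remove from the bundle the elements that make it expensive.

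A \emph{filter} has an initial set $B\subseteq U$, a cap $q>0$ and a threshold $\sigma\ge0$. All its elements start with load $0$. To process a scenario, let $Y$ be its intersection with the current set of the filter. If $|Y|\le\sigma$, nothing happens. Otherwise the filter is \emph{charged}: each element of $Y$ gains load $1/|Y|$, and every element with load at least $q$ leaves the set. A charge creates one unit of load, and no load exceeds $q+1$. Hence a filter is charged at most $|B|(q+1)$ times.

Fix parameters $H,a,b>0$. Let $L=\lfloor\log m\rfloor+1$, and for $0\le i\le L$ let
$$k_i=\frac m{2^i},\qquad \theta_i=\frac{bk_i}{4m}.$$
For each level $0\le i<L$ we run a \emph{root} filter $R_i$ with initial set $U$, cap $bH/m$ and threshold $a/\theta_i$. If $r^t$ is the number of roots charged in round $t$, then
\begin{equation}\label{eq:roots}
\sum_t r^t\le L(bH+m).
\end{equation}
We maintain the following offers, whose contents only shrink. Each offer $o$ present at the start of round $t$ has a loss $\ell^t_o\in\{0,1\}$. Losses and new bundles are determined by the contents at the start of the round.
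\begin{itemize}
\item For each $e\in U$ there is a \emph{plain} single $\{e\}$. It has loss $1$ when $e\in y^t$.
\item For each $e$ and level $i$ there is a single $(e,i)$ with content $\{e\}\cap R_i$. It has loss $1$ when it meets $y^t$ and $R_i$ is not charged in round $t$.
\item In round $t$, each level $i$ with $Y=y^t\cap R_i\neq\emptyset$ creates a bundle. This is a filter with initial set $Y$, cap $4H/(\theta_i|Y|)$ and threshold $0$. It processes $y^1,\dots,y^t$ at once, and later scenarios as they arrive. In a later round it has loss $1$ when it is charged.
\end{itemize}
If $x$ lies in the union of a collection $S$ at the start of round $t$, then
\begin{equation}\label{eq:loss}
\one[x\cap y^t\ne\emptyset]\le r^t+\sum_{o\in S}\ell^t_o .
\end{equation}

\begin{lemma}\label{lem:offers}
Suppose that $x\subseteq U$ meets at most $H$ of the scenarios $y^1,\dots,y^T$. Then there are collections $C^1,\dots,C^{T+1}$ of offers with the following properties.
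\begin{enumerate}
\item[(i)] At the start of round $t$, the offers of $C^t$ are present and their union contains $x$.
\item[(ii)] Every offer of $C^{t+1}\setminus C^t$ is a bundle created in round $t$, and $|\bigcup_tC^t|\le3m$.
\item[(iii)] The sum of $\ell^t_o$ over all $t\le T$ and all singles $o\in C^t$ is at most $LaH+2m$.
\item[(iv)] The bundles of $\bigcup_tC^t$ are charged at most $16LmH/(ab)+2m^2$ times in total.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct sets $x=x_0\supseteq x_1\supseteq\dots\supseteq x_L$ with $|x_i|\le k_i$. Given $x_i$, go through the rounds in order, starting with all elements of $x_i$ \emph{open}. In round $t$, let $P$ be the set of open elements of $y^t$, and let $Y=y^t\cap R_i$.
\begin{itemize}
\item If $|P|\ge\max\{a,\theta_i|Y|\}$, call $P$ a \emph{piece} and attach it to the bundle created by level $i$ in this round. Its elements stop being open. Those that are ever removed from this bundle are \emph{lost}.
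\item Otherwise call the round \emph{ordinary}. The open elements that leave $R_i$ in this round are \emph{lost}, and stop being open.
\end{itemize}
Open elements always belong to $R_i$, so $P\subseteq Y$. Let $x_{i+1}$ be the set of lost elements.

In an ordinary round that charges $R_i$ we have $\theta_i|Y|>a$. The open elements therefore gain a total load $|P|/|Y|<\theta_i$, and they gain nothing unless $y^t$ meets $x$. An element lost while open has received all its load in such rounds. So at most $\theta_iH/(bH/m)=k_i/4$ elements are lost in this way.

Inside its bundle, a piece $P$ gains load at most $1$ from each scenario that meets $x$, and none from the others. It therefore loses at most $H\cdot\theta_i|Y|/(4H)\le|P|/4$ elements. The pieces of a level are disjoint, so $|x_{i+1}|\le k_i/4+k_i/4=k_{i+1}$. Since $k_L<1$, we get $x_L=\emptyset$.

Let $C^t$ contain, for each level $i$, the bundles attached to pieces before round $t$, and the singles $(e,i)$ such that $e\in x_i\setminus x_{i+1}$ is open at the start of round $t$. Each element of $x$ belongs to exactly one set $x_i\setminus x_{i+1}$, and it is never lost at that level. This gives (i). At most $m$ singles and $\sum_ik_i\le2m$ bundles occur, which gives (ii).

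At level $i$, the singles of $C^t$ have total loss at most $|P|$ in round $t$. Rounds that form a piece contribute at most $k_i$ altogether. An ordinary round contributes only if $y^t$ meets $x$ and $R_i$ is not charged. In that case $\theta_i|Y|\le a$, so $|P|<a$. Summing over levels gives (iii).

Finally, level $i$ has at most $\min\{k_i/a,k_i\}$ pieces. Each of their bundles is charged at most $4H/\theta_i+m$ times. The total for the level is at most $16mH/(ab)+k_im$, which gives (iv).
\end{proof}

\subsection{The learning algorithm}

There are at most $N=(L+1)(m+T)$ offers. Set
$$b=\lceil(\gamma\gamma'm)^{1/3}\rceil,\qquad a=b/\gamma',\qquad H=\lceil\gamma m^2\ln(2N)\rceil,\qquad J=4N^3T^2 .$$
The learner works in phases. Each phase runs Algorithm~\ref{alg} from scratch, with new filters and new offers. Every offer $o$ has a weight $\lambda_o$, equal to $1/(2N)$ when it is created.

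\begin{algorithm}[ht]
\caption{One phase of the learner\label{alg}}
\For{$t=1,2,\dots$}{
 Set $u_o=\min\{1,\lceil4J\gamma_o\lambda_o\rceil/J\}$ for every offer $o$.\label{l:start}\\
 \For{$j=1,\dots,J$}{
  Call the oracle with prices $c_o=\max\{0,\sum_{h<j}(\one[o\in S_h]-u_o)\}$, and obtain $S_j$.\\
  \If{$c(S_j)>\sum_oc_ou_o$}{
   Multiply each $\lambda_o$ by $1+\min\{1,c_o/c(S_j)\}$ and return to line~\ref{l:start}.\label{l:up}
  }
 }
 Play the feasible solution returned with $S_j$, for a uniformly random $j\le J$.\label{l:play}\\
 Observe $y^t$ and set $s^t=\sum_o\gamma_o\lambda_o\ell^t_o$.\\
 Halve $\lambda_o$ for every $o$ with $\ell_o^t=1$. Create the new bundles and update the filters.\label{l:down}\\
 End the phase if $\sum_{h\le t}\min\{1,r^h+4s^h\}>202LbH$.
}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:red}]
We fix the answers of the oracle; the analysis holds for all valid answers.

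\emph{The loss in one round.} When line~\ref{l:play} is reached, let $v_j=\sum_{h\le j}(\one_{S_h}-u)$. Call $j$ used the price vector $v_{j-1}^+$, the positive part of $v_{j-1}$, and it satisfied $\langle v_{j-1}^+,\one_{S_j}-u\rangle\le0$. Hence
$$\|v_j^+\|_2^2\le\|v_{j-1}^++\one_{S_j}-u\|_2^2\le\|v_{j-1}^+\|_2^2+N .$$
So an offer $o$ belongs to the chosen collection with probability at most
$$u_o+\sqrt{N/J}\le4\gamma_o\lambda_o+\frac1{NT}.$$
By~\eqref{eq:loss}, the expected loss in round $t$ is at most $\min\{1,r^t+4s^t\}+1/T$.

\emph{The potential.} If $c_o>0$, then $u_o<1$, so $u_o\ge4\gamma_o\lambda_o$ and $\lambda_o<1/4$. Only such weights increase, and by a factor of at most $2$. Thus all weights stay at most $1/2$. For a sufficient collection $C$, define
$$\Phi_C=\sum_o\gamma_o\lambda_o+\sum_{o\in C}\gamma_o\ln\frac1{\lambda_o}\ \ge 0.$$
Consider line~\ref{l:up}, and let $\delta_o=\min\{1,c_o/c(S_j)\}$. The test before this line gives $\sum_o\gamma_o\lambda_o\delta_o\le1/4$. We also have $\sum_{o\in C}\gamma_o\delta_o\ge1$. This is immediate if $\delta_o=1$ for some $o\in C$, and otherwise it is the guarantee of the oracle. Since $\ln(1+\delta)\ge\delta\ln2$ on $[0,1]$, line~\ref{l:up} decreases $\Phi_C$ by at least $\ln2-1/4>0$.

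For the collection of plain singles, $\Phi_C$ never exceeds $\gamma N+\gamma m(T+\ln(2N))$. So each round executes line~\ref{l:up} polynomially many times. The multipliers are rationals with polynomially bounded numerators and denominators, so the weights have polynomial bit length.

\emph{Every solution is hit often in a completed phase.} Suppose that a feasible $x$ meets at most $H$ scenarios of a phase. Take the collections $C^t$ of Lemma~\ref{lem:offers} and follow $\Phi_{C^t}$ through the phase. By (ii), the initial value and all newly created offers together contribute at most $\gamma+3m\gamma\ln(2N)\le4H$. Removing an offer from $C^t$ decreases the potential, and so does line~\ref{l:up}. The halving in line~\ref{l:down} changes it by $-s^t/2+\ln2\sum_{o\in C^t}\gamma_o\ell^t_o$. The potential is nonnegative, so (iii) and (iv) give
$$\frac12\sum_ts^t\le4H+\gamma'(LaH+2m)+\gamma\Bigl(\frac{16LmH}{ab}+2m^2\Bigr)\le8H+17LbH\le25LbH .$$
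Here we used $\gamma'a=b$ and $\gamma m/(ab)\le b$. With~\eqref{eq:roots}, we obtain $\sum_t(r^t+4s^t)\le202LbH$. Thus the stopping condition has not been met.

Consequently, if the best solution meets $\mathrm{OPT}$ scenarios overall, at most $\mathrm{OPT}/H$ phases are completed. In every phase, $\sum_t\min\{1,r^t+4s^t\}\le203LbH$. The total expected loss is therefore at most
$$203Lb\cdot\mathrm{OPT}+203LbH+1 .$$

It remains to make the running time polynomial in the worst case. We stop each oracle call after twice its expected time bound and retry it, until its failure probability is small enough that all calls succeed with probability at least $1-1/T$. After a failure, we play a fixed feasible solution. This adds at most $1$ to the expected loss.
\end{proof}

\subsection{Covering problems}

\begin{corollary}\label{cor:cover}
Let $F:2^U\to\mathbb Z$ be monotone, submodular and computable in polynomial time, with $F(\emptyset)=0$. The min-max problem with $\mathcal X=\{x:F(x)=F(U)\}$ has a polynomial time vanishing $\alpha$-regret algorithm with
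$$\alpha=O\bigl(m^{1/3}\log m\cdot\log^{2/3}(2+F(U))\bigr).$$
In particular, $\alpha=\Ot(m^{1/3})$ for spanning tree, and for set cover with $m$ sets and polynomially many points. For dominating set and undirected feedback vertex set, $\alpha=\Ot(n^{1/3})$.
\end{corollary}

\begin{proof}
We may assume $F(U)\ge1$. The function $S\mapsto F(\bigcup_{o\in S}o)$ is monotone, submodular and integer valued. By Wolsey's theorem~\cite{Wolsey}, the greedy algorithm finds a collection of value $F(U)$ whose price is within $1+\ln F(U)$ of the minimum. Apply Theorem~\ref{th:red} with $\gamma=\gamma'=\lceil1+\ln F(U)\rceil$.

For spanning tree, $F$ is the graphic rank, and we play a tree contained in the chosen set. For set cover and dominating set, $F$ counts the covered points. For feedback vertex set, $F(x)$ is the cographic rank of the set of edges incident with $x$.
\end{proof}

\section{Perfect matchings and paths}\label{sec:pm}

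The greedy algorithm does not apply to perfect matchings, since a bundle may be useless until many others have been bought. We round a linear program instead.

\subsection{Sampling bundles of a fractional perfect matching}

Let $G=(V,E)$, and let $\delta(W)$ be the set of edges with exactly one end in $W$. By Edmonds' theorem, the perfect matching polytope $\PM(G)$ consists of the vectors $z\ge0$ with $z(\delta(v))=1$ for all $v$ and $z(\delta(W))\ge1$ for all odd sets $W$. Moreover, the dual of minimizing a linear cost over it has an optimal solution with laminar support~\cite[Chapters 25 and 26]{Sch}. We use this in the following form. Call $\tau$ a \emph{tension} if
$$\tau(uv)=\pi_u+\pi_v+\sum_{W\in\mathcal L:\ |W\cap\{u,v\}|=1}\mu_W$$
for real numbers $\pi_v$, a laminar family $\mathcal L$ and numbers $\mu_W\ge0$. For every cost vector $c$ there is a tension such that
\begin{equation}\label{eq:dual}
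\tau(e)\le c_e\ \text{ for all }e\in E,\qquad
\min_{z'\in\PM(G)}\langle c,z'\rangle\le\sum_ez_e\tau(e)\ \text{ for all }z\in\PM(G).
\end{equation}
The second inequality holds because the dual value $\sum_v\pi_v+\sum_W\mu_W$ is at most its right-hand side.

A \emph{biclique} $(P,Q)$, for disjoint $P,Q\subseteq V$, is the set of vertex pairs with one end in each set.

\begin{lemma}\label{lem:bic}
There is $\omega=\omega(n)=O(\log^2n)$ such that, for every tension $\tau$, the set of pairs with $\tau(uv)>0$ is a union of bicliques in which each vertex occurs at most $\omega$ times.
\end{lemma}

\begin{proof}
The sum over $\mathcal L$ is the distance $d(u,v)$ between leaves $u,v$ of a tree with nonnegative edge lengths. By adding edges of length $0$, we may assume that this tree has maximum degree $3$. Every set $Z$ of at least two leaves is then split by some tree edge into parts $Z_1,Z_2$ of size at most $2|Z|/3$. Let $p$ be an end of this edge, and put $g_u=\pi_u+d(u,p)$. Then $\tau(uv)=g_u+g_v$ for $u\in Z_1$ and $v\in Z_2$.

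Sort $Z$ by the key $g_u$ on $Z_1$ and the key $-g_v$ on $Z_2$, placing $Z_1$ first in ties. A pair $u\in Z_1$, $v\in Z_2$ has positive tension exactly when $u$ comes after $v$. Take the biclique between the members of $Z_1$ in the second half of the order and the members of $Z_2$ in the first half, and recurse on both halves. This covers exactly the positive pairs between $Z_1$ and $Z_2$, and uses each vertex at most $\lceil\log n\rceil$ times.

Start with $Z=V$ and recurse on $Z_1$ and $Z_2$. This recursion has depth $O(\log n)$.
\end{proof}

\begin{theorem}\label{th:sample}
There is an absolute constant $C_1$ with the following property. Let $z\in\PM(G)$. Let $E_1,E_2,\dots$ be disjoint edge sets, and let $\lambda_s$ satisfy $z(\delta(v)\cap E_s)\le\lambda_s$ for all $v$ and $s$. Let $\kappa\ge1$ and $\beta\ge C_1n\log^5n/\kappa$. Sample each set $E_s$ independently with probability $p_s=\min\{1,\beta\lambda_s\}$, and let $F$ be the union of the sets not sampled. With probability at least $3/4$, there is $z'\in\PM(G)$ such that
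$$z'(F)\le\kappa\qquad\text{and}\qquad z'_e\le z_e\ \text{ for every edge $e$ outside the sampled sets.}$$
\end{theorem}

\begin{proof}
We first prove a halving step. \emph{If $z(\bigcup_sE_s)\le k$ and $\beta=C_0n\log^5n/k$ for a large constant $C_0$, then the conclusion holds with $k/2$ in place of $\kappa$, with probability at least $1-n^{-3}$.}

Let $A_s$ be the adjacency matrix of $E_s$ weighted by $z$, and let $D_s$ be its diagonal matrix of degrees. Sets with $\lambda_s=0$ have $A_s=0$, and are omitted from the matrix sums. Put
$$A=\sum_sA_s,\qquad \widehat A=\sum_{s\text{ sampled}}\frac{A_s}{p_s},\qquad D=\frac knI+\sum_sD_s,\qquad \rho=\frac n{\beta k}=\frac1{C_0\log^5n}.$$
Note that $\operatorname{tr}D\le3k$. The row sums of $A_s$ are at most $\lambda_s$. Hence $\|A_s\|\le\lambda_s$, and Cauchy--Schwarz in each row gives $A_s^2\preceq\lambda_sD_s$. Since $D\succeq(k/n)I$, the matrices $M_s=D^{-1/2}A_sD^{-1/2}$ satisfy
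$$\|M_s\|\le\frac{n\lambda_s}k,\qquad M_s^2\preceq\frac{n\lambda_s}k\,D^{-1/2}D_sD^{-1/2}.$$
The matrix $Z=D^{-1/2}(\widehat A-A)D^{-1/2}$ is the sum, over $s$ with $p_s<1$, of the independent centered matrices $Z_s=(\one[s\text{ sampled}]/p_s-1)M_s$. We have $\|Z_s\|\le\rho$ and $\sum_s\mathbb EZ_s^2\preceq\sum_{s:p_s<1}M_s^2/p_s\preceq\rho I$. Under these two bounds, the matrix Bernstein inequality~\cite{Tropp} states that
$$\Pr[\|Z\|\ge\eta]\le2n\exp\Bigl(-\frac{\eta^2}{2\rho(1+\eta/3)}\Bigr).$$
Take $\eta=1/(3\omega)$. Since $\omega=O(\log^2n)$, this probability is at most $n^{-3}$ for large $C_0$. From now on assume $\|Z\|\le\eta$.

Let $\tau$ be any tension that is nonpositive on all sampled edges, and let $(P,Q)$ be one of its bicliques from Lemma~\ref{lem:bic}. No sampled edge joins $P$ to $Q$. Writing $D(P)=\sum_{v\in P}D_{vv}$, we get
$$\one_P^\top A\one_Q=\one_P^\top(A-\widehat A)\one_Q\le\eta\sqrt{D(P)D(Q)}\le\frac\eta2\bigl(D(P)+D(Q)\bigr).$$
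Summing over the bicliques gives
\begin{equation}\label{eq:pos}
z(\{e\in F:\tau(e)>0\})\le\frac{\eta\omega}2\operatorname{tr}D\le\frac k2 .
\end{equation}

Suppose that the required $z'$ does not exist. By Farkas' lemma, there are a vector $g\ge0$ that vanishes on the sampled edges and a number $h\ge0$ such that
$$\min_{z'\in\PM(G)}\langle g+h\one_F,z'\rangle>\langle g,z\rangle+hk/2 .$$
Apply~\eqref{eq:dual} to $c=g+h\one_F$. The resulting tension is nonpositive on the sampled edges. So by~\eqref{eq:pos} the minimum is at most
$$\sum_{e:\,\tau(e)>0}z_ec_e\le\langle g,z\rangle+hk/2 .$$
This contradiction proves the halving step.

Now apply this step with $k=n/2,n/4,\dots$, as long as $k>\kappa$. Each application uses the latest vector $z'$ and the sets not yet sampled. The degree bounds $\lambda_s$ remain valid, because coordinates on these sets never increase. For the same reason, the final vector is at most $z$ outside all sampled sets. There are at most $\log n$ steps, and they all succeed with probability at least $3/4$.

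The sampling rates of the steps are fixed in advance, and their sum is at most $2C_0n\log^5n/\kappa$. With $C_1=2C_0$, the sets are thus sampled independently, each with overall probability at most $p_s$. Sampling additional sets preserves the conclusion.
\end{proof}

\subsection{The oracle and the online guarantee}

For a collection $C$ of offers, write $C_{\rm b}$ for its bundles and $C_{\rm s}$ for its singles.

\begin{lemma}\label{lem:round}
Consider perfect matchings, or $s$--$t$ paths in a directed or undirected graph, with a sufficient list of priced offers. Let $\kappa\ge1$ and $p\ge0$. There is $\beta=O(1+n\log^5n/\kappa)$ for which we can find, in expected polynomial time, a collection $S$ and a feasible $x$ such that
$$c(S)+p\,\Bigl|x\setminus\bigcup_{o\in S}o\Bigr|\le4\beta\,c(C_{\rm b})+4c(C_{\rm s})+\kappa p\qquad\text{for every sufficient }C .$$
Every edge of $x$ not covered by $S$ belongs to some bundle.
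\end{lemma}

\begin{proof}
Consider matchings first, and let $\beta=\lceil C_1n\log^5n/\kappa\rceil$. Let $G'$ have one copy of the edge $e$ for each offer containing $e$, and let $E_o$ be the set of copies belonging to $o$. Solve
$$\min\ \beta\sum_{o\text{ bundle}}c_o\lambda_o+\sum_{o\text{ single}}c_oz(E_o)$$
subject to $z\in\PM(G')$ and $z(\delta(v)\cap E_o)\le\lambda_o$ for all vertices $v$ and bundles $o$. This takes polynomial time, since one can separate over $\PM(G')$~\cite{Sch}. The optimum $\Lambda$ is at most $\beta c(C_{\rm b})+c(C_{\rm s})$: take a perfect matching covered by $C$, and set $\lambda_o=1$ on $C_{\rm b}$.

Sample the bundles as in Theorem~\ref{th:sample}. Give cost $0$ to copies in sampled bundles, cost $p$ to copies in other bundles, and cost $c_o$ to the copy in a single $o$. Let $x$ be a minimum cost perfect matching of $G'$. Let $S$ consist of the sampled bundles and the singles used by $x$.

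By Theorem~\ref{th:sample}, with probability at least $3/4$ the cost of $x$ is at most $\sum_{o\text{ single}}c_oz(E_o)+\kappa p$. By Markov's inequality, with probability at least $3/4$ the sampled bundles have total price at most $4\beta\sum_{o\text{ bundle}}c_o\lambda_o$. So with probability at least $1/2$, the left-hand side in the lemma is at most $4\Lambda+\kappa p$. We repeat until this happens.

For paths, first replace each undirected edge by two opposite arcs. A bundle receives both arcs, and a single becomes two singles of the same price. Discard the arcs that enter $s$ or leave $t$. Form a bipartite graph with vertices $v^+$ for $v\ne t$ and $v^-$ for $v\ne s$. Each arc $(u,v)$ becomes an edge $u^+v^-$. For $v\ne s,t$, add the edge $v^+v^-$ as a single of price $0$. Every $s$--$t$ path extends to a perfect matching by these added edges, and the arcs of every perfect matching contain an $s$--$t$ path. So the matching case applies.
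\end{proof}

\begin{theorem}\label{th:pm}
Perfect matching in general graphs, and $s$--$t$ path in directed or undirected graphs, have an $(O(\sqrt n\log^{5/2}n),4)$-oracle. Consequently:
\begin{enumerate}
\item[(a)] their minimum label versions, with nonnegative prices on the labels, have $O(\sqrt n\log^{5/2}n)$-approximation algorithms running in expected polynomial time;
\item[(b)] their online min-max versions have polynomial time vanishing $\alpha$-regret algorithms with $\alpha=\Ot(n^{1/6}m^{1/3})$, which is $\Ot(n^{5/6})$ on simple graphs.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\kappa=\lceil\sqrt n\log^{5/2}n\rceil$, so that $\beta=O(\kappa)$. Try every $p$ that is $0$ or the price of a bundle. Discard the bundles of price above $p$, and apply Lemma~\ref{lem:round} if the remaining list is sufficient. For each uncovered edge of $x$, add to $S$ a remaining bundle that contains it; this costs at most $p$. Return the cheapest collection found.

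Fix a sufficient $C$, and consider the trial in which $p$ is the largest price in $C_{\rm b}$, or $0$ if $C_{\rm b}$ is empty. No offer of $C$ is discarded, and $p\le c(C_{\rm b})$. So this trial has price at most $(4\beta+\kappa)c(C_{\rm b})+4c(C_{\rm s})$. For (a), take the label classes as bundles. Part (b) follows from Theorem~\ref{th:red}.
\end{proof}

\subsection{The multi-instance problems}

Offline, we can delete the expensive edges in advance. The edges left uncovered by Lemma~\ref{lem:round} can then be paid for individually, which gives better ratios.

\begin{theorem}\label{th:off}
Multi-instance min-max perfect matching and multi-instance min-max path, directed or undirected, have $\Ot((nm)^{1/4})$-approximation algorithms. On simple undirected graphs, multi-instance min-max path has an $\Ot(n^{3/5})$-approximation algorithm. The algorithms run in expected polynomial time, and the ratios do not depend on the number $K$ of instances.
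\end{theorem}

\begin{proof}
Let $x^*$ be an optimal solution, of value $\mathrm{OPT}$. The case $\mathrm{OPT}=0$ is solved using the edges whose weights are all $0$. Otherwise, by trying powers of two, we may assume that we know $Q\in[\mathrm{OPT},2\mathrm{OPT}]$. Delete the edges with $\sum_jw^j_e>Q$; none of them is in $x^*$.

Put $H=2Knm^2$, and round all weights up to multiples of $\epsilon=2Q/H$. This adds at most $K\epsilon\le Q$ to the value of any edge set. Replace each rounded vector $w^j$ by the nonempty scenarios $\{e:w^j_e\ge h\epsilon\}$, $h=1,2,\dots$ There are polynomially many of these, say $T$. The solution $x^*$ meets at most $H$ of them, and so does each remaining edge. A solution that meets at most $\alpha H$ scenarios has original value at most $4\alpha\,\mathrm{OPT}$.

\emph{Claim.} Let $U'$ be a given set of remaining edges, and let $1\le b\le n^2+m$. Suppose that there is a set $X$ of remaining edges such that $(x^*\cap U')\cup X$ contains a feasible solution. Then we can find a feasible solution that meets at most
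\begin{equation}\label{eq:off}
\Ot\Bigl(b+\frac{n|U'|}{b^3}+\frac{|U'|}{b^2}+|X|\Bigr)\cdot H
\end{equation}
scenarios.

To prove the claim, run the construction of Section~\ref{sec:offers} on the ground set $U'$ with $a=b$, and keep the offers with their final contents. Include a plain single for every remaining edge. (If $U'$ is empty, use only these singles.) Price each single by its total loss, and each bundle by its number of charges. Every filter has processed every scenario, and contents only shrink. So the union of a collection $S$ meets at most $\sum_tr^t+c(S)$ scenarios.

Apply Lemma~\ref{lem:offers} to $x^*\cap U'$, and let $C$ consist of $C^{T+1}$ and the plain singles of $X$. This collection is sufficient. By (ii), the singles of $C^{T+1}$ belong to every $C^t$. Hence
$$c(C_{\rm s})\le LbH+2m+|X|H,\qquad c(C_{\rm b})\le\frac{16L|U'|H}{b^2}+2m^2 .$$
Apply Lemma~\ref{lem:round} with $\kappa=b$ and $p=H$, so that $\beta=\Ot(1+n/b)$. Each uncovered edge meets at most $p$ scenarios. By~\eqref{eq:roots}, the solution therefore meets at most
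$$L(bH+m)+4\beta c(C_{\rm b})+4c(C_{\rm s})+bH$$
scenarios. Since $H\ge nm^2$, this gives~\eqref{eq:off}.

For the first statement of the theorem, suppose first that $m\le n^3$. Let $U'$ consist of all remaining edges, and take $X=\emptyset$ and $b=\lceil(nm)^{1/4}\rceil$. Then $b\le n$, and~\eqref{eq:off} is $\Ot(b)H$. If $m>n^3$, any feasible solution in the remaining graph meets at most $nH\le(nm)^{1/4}H$ scenarios.

For the second statement, let $\Delta=n^{2/5}$. Call a vertex \emph{high} if its degree in the remaining graph exceeds $\Delta$, and \emph{low} otherwise. Let $U'$ be the set of edges with a low end, so that $|U'|\le n^{7/5}$. To construct $X$, walk along $x^*$ from $s$ until $t$ is reached. At a low vertex, take the next edge of $x^*$, which is in $U'$. At a high vertex $v$, let $v'$ be the last high vertex of $x^*$ that has a common neighbor with $v$; possibly $v'=v$. Jump to $v'$ using at most two edges, and then take the next edge of $x^*$ unless $v'=t$. Put these at most three edges in $X$.

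By the choice of $v'$, the vertices at which jumps start have pairwise disjoint neighborhoods. The graph is simple, so there are at most $n/\Delta$ jumps, and $|X|\le3n^{3/5}$. With $b=\lceil n^{3/5}\rceil$, the bound~\eqref{eq:off} is $\Ot(n^{3/5})H$.
\end{proof}

\section{Conclusion}

An approximation algorithm for buying bundles gives an efficient learner for the corresponding min-max problem. Together with the sampling theorem for perfect matchings, this yields ratios polynomially below $n$ for matchings, paths and spanning trees in simple graphs.

The optimal exponents remain open. For perfect matching and path in graphs with $O(n)$ edges, our bounds are still $\Ot(\sqrt n)$. In dense simple graphs, we obtain $\Ot(n^{5/6})$ online and $\Ot(n^{3/4})$ offline for perfect matching, and we do not know whether the online problem is really harder.

\end{document}
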